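# Historical functional regression with finitely many hidden confounders and no instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of a curve $Y$ on an endogenous curve $Z$ when no instrument is available. Two restrictions take its place: $Y(s)$ responds only to the past of $Z$, and the covariance between $Z$ and the error has finite rank $r$, as with $r$ hidden confounders. For a regressor with injective covariance, we give a necessary and sufficient condition for identification. We then find the minimax rate of the mean-square error. The setting is a kernel of Hölder smoothness $q\ge 1/2$, a regressor with degree of ill-posedness $\nu$, linear confounding that is nondegenerate at the endpoints, and noise no rougher than Brownian motion. The rate equals that of the exogenous model if and only if $r<2+(2\nu+1)/(4q)$. A logarithmic factor appears at this threshold, and above it the rate is $n^{-(2q+1)/(2q+2\nu+2r-2)}$. An explicit correction of the Tikhonov estimator attains these rates. Smooth averages of the kernel away from the endpoints have $\sqrt n$-consistent, asymptotically normal estimators.

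*JEL classification:* C13, C14

*Keywords:* Functional regression, Endogeneity, Hidden confounders, Minimax rate, Tikhonov regularization

## 1. Introduction

When a regressor and a response are both recorded over time, their regression has a coefficient for every pair of dates. This includes the leads, where the regressor comes after the response. Benatia et al. (2017) estimate this regression by Tikhonov regularization and treat endogeneity with a functional instrument. In their application, they also find that electricity consumption is related to future temperatures.

These two parts of their paper suggest a question. If the response cannot anticipate the regressor, then the leads are pure endogeneity bias, so the bias is observed on half of the square. Can this half replace the instrument, and at what statistical cost?

We answer this question when endogeneity comes from finitely many confounders. With finitely many dates, even one confounder prevents identification of an unrestricted lag matrix. In continuous time, the whole kernel is identified for any finite number $r$ of confounders, under two rank conditions which are also necessary.

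The cost has a threshold in $r$. Let $q$ be the smoothness of the kernel and $\nu$ the degree of ill-posedness, with $\nu=1$ for a Brownian regressor. Under the assumptions of Section 3, the minimax mean-square error (MSE) is of order

$$
\rho_n=\begin{cases}
n^{-2q/(2q+2\nu+1)}, & r<r^*,\\
n^{-2q/(2q+2\nu+1)}\log n, & r=r^*,\\
n^{-(2q+1)/(2q+2\nu+2r-2)}, & r>r^*,
\end{cases}
\qquad r^*=2+\frac{2\nu+1}{4q}. \tag{1}
$$

These assumptions include linear confounding, nondegenerate loadings, and noise no rougher than Brownian motion. The first line of (1) is the exogenous rate, so two confounders never slow it down. Above the threshold, each further confounder acts like one more degree of ill-posedness.

Endogenous functional regression has been studied with instruments by Florens and Van Bellegem (2015), Benatia et al. (2017) and Seong and Seo (2021). The model without leads is the historical model of Malfait and Ramsay (2003). Kneip et al. (2026) obtain rates for it under exogeneity, allowing also a concurrent effect.

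Using leads to detect or remove endogeneity is an old idea, due to Sims (1972) and Chamberlain (1982). Holtz-Eakin et al. (1988) and Ahn et al. (2013) remove factors from short panels by quasi-differencing. Related devices appear in work on negative controls (Flanders et al., 2017; Miao et al., 2018; Imbens et al., 2021). Our identification argument is a version of the theory of unique minimal rank extensions of Kaashoek and Woerdeman (1988). Descary and Panaretos (2019) use low-rank completion to decompose covariance kernels. Pensky (2013) finds changes of regime in linear inverse problems whose known operator degenerates at a point.

Our main contribution is the rate (1), with upper and lower bounds that match up to constants. The panel and negative control results concern finitely many dates or a fixed set of proxies. Recovering a whole kernel requires a continuum of proxy equations, which become singular at both ends of the interval when several loadings are smooth. To our knowledge, neither a rate for this problem nor the threshold $r^*$ has been obtained before.

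Section 2 presents the model, its identification and the estimator. Section 3 gives the upper and lower bounds. Section 4 establishes asymptotic normality, and Section 5 deals with the choice of $r$. Section 6 concludes. Proofs are in the Appendix.

## 2. The model and estimator

### 2.1. The model

Let $Y$ and $Z$ be centered random elements of $L^2=L^2[0,1]$ with finite second moments. Write $V_Z\varphi=E[Z\langle Z,\varphi\rangle]$ and $C_{YZ}\varphi=E[Y\langle Z,\varphi\rangle]$. The model is

$$
Y(s)=(\Pi Z)(s)+U(s)=\int_0^s\pi(s,t)Z(t)\,dt+U(s). \tag{2}
$$

We call a Hilbert–Schmidt operator *causal* if, like $\Pi$, its kernel vanishes outside $\Delta=\{(s,t):0\le t\le s\le1\}$.

We assume that $C_{UZ}$ has finite rank $r$. Its kernel is then $a(s)^\top\gamma(t)$, where $a$ and $\gamma$ each have $r$ linearly independent components. The leading case is $U(s)=a(s)^\top F+\varepsilon(s)$, where $F$ is a vector of unobserved confounders and $\varepsilon$ is uncorrelated with $Z$. The loadings $a$ are unknown, and $\varepsilon$ may be serially correlated.

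**Example of application.** Let $Z$ be a pollution curve and $Y$ a physiological signal measured over the same period. The signal does not react to future pollution, but both curves may depend on a few unrecorded features of the day or the subject. This fits (2). General feedback from $Y$ to $Z$ does not, because it typically gives $C_{UZ}$ infinite rank.

### 2.2. Identification

A causal operator $\tilde\Pi$ is observationally equivalent to $\Pi$ if the covariance of $Y-\tilde\Pi Z$ with $Z$, which is $C_{YZ}-\tilde\Pi V_Z$, has rank at most $r$.

**Proposition 1.** *Let $V_Z$ be injective. Then $\Pi$ is the only causal operator with this property if and only if, for every $x\in(0,1)$:*

*(i) the components of $a$ are linearly independent in $L^2[0,x]$;*

*(ii) there is no $u\in\mathbb R^r\setminus\{0\}$ such that $u^\top\gamma=V_Zg$ for some $g\in L^2$ vanishing on $(x,1]$.*

Condition (i) says that every combination of the confounders affects the early response. Condition (ii) says that no combination is screened off from $Z$ by an integral over an initial segment. Under these conditions, $\Pi$ is the unique causal minimizer of the rank of $C_{YZ}-\tilde\Pi V_Z$, so $r$ is identified too.

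Continuous time is essential. With finitely many dates, adding $u^\top a(s)$ to the first column of a lower triangular matrix $\Pi$ preserves both causality and the rank restriction.

### 2.3. The estimator

From now on, we suppose that $E[U(s)\mid Z]=a(s)^\top\langle b,Z\rangle$ for a function $b$ with values in $\mathbb R^r$. With $e=U-E[U\mid Z]$, the reduced form is

$$
Y=\Theta Z+e,\qquad \theta(s,t)=\pi(s,t)+a(s)^\top b(t). \tag{3}
$$

Given observations $(y_i,z_i)$, $i=1,\dots,n$, we start from the estimator of Benatia et al. (2017):

$$
\hat\Theta=\hat C_{YZ}R,\qquad R=(\alpha I+\hat V_Z)^{-1},\qquad \alpha=1/n.
$$

Here $\hat C_{YZ}$ and $\hat V_Z$ are the uncentered sample analogues of $C_{YZ}$ and $V_Z$. Computing $\hat\Theta$ requires inverting one $n\times n$ matrix. A penalty of order $1/n$ is suited to linear functionals (see Hirshberg et al., 2019). Smoothing comes only after the correction for confounding.

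Let $\mathcal D=C_c^\infty(0,1)$. Fix a probability density $\omega\in\mathcal D$ and a number $w_0\in(0,1/2]$. For $0<w\le w_0$ and $j=1,\dots,r$, define

$$
s_{w,j}=\frac{(j-1)w}{r},\qquad \varphi_{w,j}(t)=\frac rw\,\omega\Big(\frac{r(1-t)}{w}-j+1\Big).
$$

The dates $S_w=(s_{w,j})_j$ lie in $[0,w)$. The functions $\Phi_w=(\varphi_{w,j})_j$ are supported in $(1-w,1)$. We write $f(S_w)$ and $(\Theta\Phi_w)(s)$ for the corresponding column vectors.

Let $A_w$ and $B_w$ be the $r\times r$ matrices with rows $a(s_{w,j})^\top$ and $\langle b,\varphi_{w,j}\rangle^\top$. Causality gives

$$
(\Theta\varphi)(S_v)=A_v\langle b,\varphi\rangle\quad\text{if }\varphi=0\text{ on }[0,v], \tag{4}
$$

$$
(\Theta\Phi_w)(s)=B_w\,a(s)\quad\text{if }s\le1-w. \tag{5}
$$

We normalize $B_{w_0}=I$. When $B=B_{w_0}$ is invertible, this amounts to replacing $(a,b)$ by $(Ba,(B^\top)^{-1}b)$.

The estimator uses the constants $M,q,\nu$ of Section 3. Set

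$$
p=2q+2\nu+1,\quad \kappa=(r-\tfrac32)_+,\quad \delta=n^{-1/(p+2\kappa)},\quad h(t)=(nt^{2\kappa})^{-1/p},\quad m=\lceil q\rceil.
$$

Note that $h(\delta)=\delta$. Choose $K\in\mathcal D$ with $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j<m$. Let $[x]_L$ denote the projection of $x$ on the centered Euclidean ball of radius $L$. A bracket containing the inverse of a singular matrix is set to zero.

**Step 1 (early loadings).** For $s\le1-w_0$, let $\hat a(s)=(\hat\Theta\Phi_{w_0})(s)$. This defines $\hat A_v$ for all $v\le w_0$.

**Step 2 (confounding slopes).** For $\varphi\in\mathcal D$ vanishing on $[0,v]$, let

$$
\hat b_v(\varphi)=\big[\hat A_v^{-1}(\hat\Theta\varphi)(S_v)\big]_{M\|\varphi\|_1}.
$$

Let $\hat B_w$ have rows $\hat b_{w_0}(\varphi_{w,j})^\top$.

**Step 3 (late loadings).** Let $w_k=2^{-k}w_0$. For $k\ge1$ and $1-w_{k-1}<s\le1-w_k$, write $s'=1-w_{k-1}$ and set

$$
\hat a(s)=\hat a(s')+\Big[\hat B_{w_k}^{-1}\big\{(\hat\Theta\Phi_{w_k})(s)-(\hat\Theta\Phi_{w_k})(s')\big\}\Big]_{M\sqrt{w_k}}.
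$$

**Step 4 (smoothing).** On $\Delta_\delta=\{2\delta\le t\le s\le1-\delta\}$, set

$$
\hat\pi(s,t)=(\hat\Theta K_t)(s)-\hat a(s)^\top\hat b_v(K_t),\qquad K_t(x)=\frac1{h(t)}K\Big(\frac{t-x}{h(t)}\Big),
$$

with $v=\min(t/2,w_0)$. Since $h(t)\le\delta\le t/2$, the function $K_t$ is supported in $(t/2,t)$.

**Step 5 (boundary).** For a point $x\in\Delta\setminus\Delta_\delta$, let $x_j=x+6j\delta\{(2/3,1/3)-x\}$. If $6m\delta\le1$, then $x_1,\dots,x_m\in\Delta_\delta$. Set

$$
\hat\pi(x)=\sum_{j=1}^m(-1)^{j+1}\binom mj\hat\pi(x_j).
$$

Finally, truncate $\hat\pi$ to $[-M,M]$, and let $\hat\Pi$ be the causal operator with this kernel. If $r=0$, omit Steps 1–3 and the correction term in Step 4.

## 3. Rate of convergence of the MSE

Fix $M\ge1$, $q\ge1/2$ and an integer $\nu\ge1$. We write $|\varphi|_\nu=\|\varphi^{(\nu)}\|$, and $|\cdot|$ for the Euclidean norm and the associated matrix norm.

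**Assumption 1.** The observations are i.i.d. copies of jointly measurable processes satisfying (3) at every $s$. For all $s,s'$,

$$
E[e(s)\mid Z]=0,\qquad E[e(s)^2\mid Z]\le M,\qquad E[(e(s)-e(s'))^2\mid Z]\le M|s-s'|.
$$

**Assumption 2.** $E\|Z\|^2\le M$. For all $f\in L^2$ and $\varphi\in\mathcal D$,

$$
E\langle f,Z\rangle^4\le M\langle f,V_Zf\rangle^2,\qquad \langle f,\varphi\rangle^2\le M\langle f,V_Zf\rangle\,|\varphi|_\nu^2.
$$

**Assumption 3.** The Hölder norm $\|\pi\|_{C^q(\Delta)}$, the suprema of $|a|$ and $|b|$, and the $\frac12$-Hölder constant of $a$ are at most $M$.

**Assumption 4.** If $r\ge1$, then $B_{w_0}=I$, and $|A_w^{-1}|$ and $|B_w^{-1}|$ are at most $Mw^{1-r}$ for $0<w\le w_0$.

Let $\mathcal P_r$ be the class of models satisfying Assumptions 1–4.

Assumption 1 allows heteroskedasticity. It covers the Ornstein–Uhlenbeck errors simulated by Benatia et al. (2017).

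Assumption 2 bounds the ill-posedness of the unknown $V_Z$. It holds for Brownian motion integrated $\nu-1$ times. Indeed, with $Jf(t)=\int_t^1f$, we then have $\langle f,V_Zf\rangle=\|J^\nu f\|^2$ and $\langle f,\varphi\rangle=\langle J^\nu f,\varphi^{(\nu)}\rangle$.

In Assumption 3, the $C^q$ norm controls the partial derivatives of order at most $m-1$, and the $(q-m+1)$-Hölder constants of those of order $m-1$. The kernel may jump at the diagonal.

Assumption 4 describes generic smooth loadings. Suppose that $a$ and $b$ are $C^{r-1}$, with nonzero Wronskians at $0$ and $1$ respectively. After a linear change of coordinates, $a_k(s)=s^{k-1}+o(s^{r-1})$. Hence $A_w\,\mathrm{diag}(1,w^{-1},\dots,w^{1-r})$ tends to an invertible Vandermonde matrix. For $B_w$, the limiting determinant is an average of Vandermonde determinants of the same sign. The assumption therefore holds, after normalization, for small $w_0$ and large $M$. The exponent $1-r$ cannot be improved for smooth loadings, because some combination of $r$ smooth functions vanishes to order $r-1$ at any given point.

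**Proposition 2.** *There are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all models in $\mathcal P_r$,*

$$
E\big(\hat\pi(s,t)-\pi(s,t)\big)^2\le C\Big\{(nt^{2\kappa})^{-2q/p}+\frac1{n(1-s)^{2(r+\nu-1)}}\Big\},\qquad(s,t)\in\Delta_\delta, \tag{6}
$$

*and $E\|\hat\Pi-\Pi\|_{HS}^2\le C\rho_n$, with $\rho_n$ defined in (1).*

The matching lower bound is local. It holds around every model of the following kind.

**Assumption 5.** The bounds in Assumption 3 are strict, and $a,b$ are $C^\infty$ on $[0,1]$. The error $e$ is a nondegenerate stationary Ornstein–Uhlenbeck process independent of $Z$. Moreover, $E\langle\varphi^{(\nu)},Z\rangle^2\le M\|\varphi\|^2$ for all $\varphi\in\mathcal D$.

**Proposition 3.** *Let $P_0\in\mathcal P_r$ satisfy Assumption 5. Let $\mathcal N_n$ consist of the models in $\mathcal P_r$ that have the same law of $(Z,e)$ as $P_0$, and whose functions $\pi,a,b$ are within $\delta^q$ of those of $P_0$ in supremum norm. There is $c>0$ such that, for large $n$,*

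$$
\inf_{\tilde\Pi}\ \sup_{P\in\mathcal N_n}E_P\|\tilde\Pi-\Pi\|_{HS}^2\ge c\rho_n,
$$

*where the infimum is over all estimators. The bound remains true when $a$ is known. If $r>r^*$, it also remains true when $b$ is known instead.*

**Remark 3.1.** For large $M$, such a $P_0$ exists. Take $\pi=0$, let $Z$ be Brownian motion integrated $\nu-1$ times, and let $a$ and $b$ be normalized bases of the polynomials of degree less than $r$. Thus $\rho_n$ is the minimax rate over $\mathcal P_r$. The case $r=0$ gives the exogenous rate.

**Remark 3.2.** For a Brownian regressor and a Lipschitz kernel, the rate is $n^{-2/5}$ for $r=0,1,2$. It is $n^{-3/(2r+2)}$ for $r\ge3$.

**Remark 3.3.** By (6), the exogenous rate holds for every $r$ on compact subsets of $\{0<t\le s<1\}$. The threshold comes from the endpoints. To learn $b(t)$, one must separate $r$ loadings using only responses before $t$. For $r\ge2$, this leaves an effective sample size of $nt^{2r-3}$. The resulting bound $(nt^{2r-3})^{-2q/p}$ is integrable at zero exactly when $r<r^*$.

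## 4. Asymptotic normality

The quantity $(\Pi\varphi)(s)$ is the effect on $Y(s)$ of shifting the regressor by $\varphi$. It has a simpler estimator, which does not use $q$, $\nu$ or $M$.

Let $r\ge1$, $s<1$ and $\varphi\in\mathcal D$. Fix $v,w\le w_0$ such that $\varphi=0$ on $[0,v]$ and $s\le1-w$. Let $\hat G$ have $(j,k)$ entry $(\hat\Theta\varphi_{w,k})(s_{v,j})$, and define

$$
\hat T=(\hat\Theta\varphi)(s)-(\hat\Theta\Phi_w)(s)^\top\hat G^{-1}(\hat\Theta\varphi)(S_v).
$$

The population version of $\hat G$ is $G=A_vB_w^\top$. Put

$$
\ell=(G^\top)^{-1}(\Theta\Phi_w)(s),\quad \mu=G^{-1}(\Theta\varphi)(S_v),\quad e^\circ=e(s)-\ell^\top e(S_v),\quad \varphi^\circ=\varphi-\mu^\top\Phi_w.
$$

By Assumption 2 and the Riesz theorem, there is a unique $\xi$ in the mean-square closure of $\{\langle g,Z\rangle:g\in L^2\}$ such that $E[\xi Z]=\varphi^\circ$.

**Proposition 4.** *Under Assumptions 1–4,*

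$$
\sqrt n\,\big(\hat T-(\Pi\varphi)(s)\big)\xrightarrow{d}\mathcal N\big(0,E[(e^\circ\xi)^2]\big).
$$

*If the conditional covariance of $e$ given $Z$ is nonrandom, the variance is consistently estimated by*

$$
\Big(\frac1n\sum_i(\hat e_i^\circ)^2\Big)\Big(\frac1n\sum_i\langle z_i,R\hat\varphi^\circ\rangle^2\Big),
$$

*where $\hat e_i^\circ$ and $\hat\varphi^\circ$ are obtained by substituting $\hat\Theta$ for $\Theta$ and $y_i-\hat\Theta z_i$ for $e_i$.*

The limit is centered at the structural parameter. Neither confounding nor regularization leaves an asymptotic bias.

## 5. Data-driven selection of $r$

Suppose that a fixed bound $\bar r\ge r$ is known. For $1\le k\le\bar r$, let $\hat G_k$ be the matrix $\hat G$ computed with $v=w=w_0$ and with $k$ in place of $r$. Let $\hat r$ be the largest $k$ for which the smallest singular value of $\hat G_k$ is at least $1/\log n$. Set $\hat r=0$ if there is no such $k$.

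**Proposition 5.** *Uniformly over $\mathcal P_r$, $P(\hat r\ne r)=O((\log n)^2/n)$. Proposition 2 remains true when $\hat\Pi$ is computed with $\hat r$.*

## 6. Conclusion

When a functional response does not anticipate the regressor and confounding has finite rank, the leads can replace an instrument. Under our assumptions, this costs nothing in rate below $r^*$ confounders, and (1) gives the exact loss otherwise.

Several questions remain open.

- The estimator of the whole kernel uses $q$, $\nu$, $M$ and $w_0$. We have not studied adaptation to them.
- The curves are assumed to be fully observed. Since identification fails on a fixed grid, the mesh should interact with the boundary width $\delta$.
- The lower bound uses errors with Brownian roughness. Smoother errors may raise the threshold.
- Confounding of approximately finite rank is not covered.

## Appendix. Proofs

We write $V=V_Z$ and $\hat V=\hat V_Z$. The letters $C$ and $c$ denote positive constants that do not depend on $n$. In the proofs of Propositions 2 and 5, they are uniform over $\mathcal P_r$.

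**Proof of Proposition 1.** The case $r=0$ is immediate, so let $r\ge1$.

*Sufficiency.* Write the kernel of $C_{YZ}-\tilde\Pi V$ as $\tilde a(s)^\top\tilde\gamma(t)$ with $r$ components, some possibly zero. Let $d=\tilde\pi-\pi$. Since $C_{YZ}=\Pi V+C_{UZ}$, for almost every $s$,

$$
Vd(s,\cdot)=a(s)^\top\gamma-\tilde a(s)^\top\tilde\gamma. \tag{7}
$$

Fix $x\in(0,1)$ and let $N_x=V(L^2[0,x])$. Use a bar for classes in the algebraic quotient $L^2/N_x$. Because $d$ is causal, (7) gives $a(s)^\top\bar\gamma=\tilde a(s)^\top\bar{\tilde\gamma}$ for almost every $s\le x$.

By (i), these vectors $a(s)$ span $\mathbb R^r$. Hence the span of the components of $\bar\gamma$ is contained in that of $\bar{\tilde\gamma}$. By (ii), the first span has dimension $r$. Thus $\bar{\tilde\gamma}=H_x\bar\gamma$ for an invertible matrix $H_x$, and $\tilde a=(H_x^\top)^{-1}a$ on $[0,x]$. By (i) again, $H_x=H$ does not depend on $x$.

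Replace $(\tilde a,\tilde\gamma)$ by $(H^\top\tilde a,H^{-1}\tilde\gamma)$. Then $\tilde a=a$, and each component of $\gamma-\tilde\gamma$ lies in $\bigcap_xN_x$. This intersection is $\{0\}$ because $V$ is injective. So (7) gives $d=0$.

*Necessity.* Suppose that $u^\top a=0$ on $[0,x]$ for some $u\ne0$. Take $g\ne0$ supported in $[0,x]$, and let $d(s,t)=u^\top a(s)g(t)$. This kernel is nonzero and causal. For $\tilde\pi=\pi+d$, the operator $C_{YZ}-\tilde\Pi V$ has kernel $a(s)^\top\{\gamma(t)-u(Vg)(t)\}$, of rank at most $r$.

If instead $u^\top\gamma=Vg$ as in (ii), then $g\ne0$. Take $d(s,t)=1_{\{s>x\}}g(t)$. The resulting kernel is $\{a(s)-u1_{\{s>x\}}\}^\top\gamma(t)$, again of rank at most $r$. ∎

**Proof of Proposition 2.** We use four lemmas. The first follows the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 6.** *For some $c>0$, the event $\Omega_n=\{\hat V+\alpha I\ge c(V+\alpha I)\}$ has probability at least $1-e^{-cn}$.*

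**Proof of Lemma 6.** Let $\eta(x)=\min(|x|,1)$ and $c_1=1/(16M)$. If $\langle f,Vf\rangle=1$, the Paley–Zygmund inequality gives $P(|\langle f,Z\rangle|\ge1/2)\ge9/(16M)$. Hence $E\eta(\langle f,Z\rangle)\ge4c_1$.

Let $\mathcal F=\{f:\langle f,Vf\rangle=1,\ \|f\|^2\le nc_1^2/(16M)\}$. Symmetrization and contraction (Ledoux and Talagrand, 1991), each of which costs a factor 2, give

$$
E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\eta(\langle f,z_i\rangle)-E\eta(\langle f,Z\rangle)\Big|\le4\sup_{f\in\mathcal F}\|f\|\sqrt{M/n}\le c_1.
$$

By the bounded differences inequality, the supremum is at most $2c_1$ with probability at least $1-e^{-2nc_1^2}$. On that event, $\langle f,\hat Vf\rangle\ge4c_1^2$ for all $f\in\mathcal F$.

If $\langle f,Vf\rangle=1$ and $f\notin\mathcal F$, then $\alpha\|f\|^2\ge c_1^2/(16M)$. Therefore $\hat V+\alpha I\ge cV$. Averaging this with $\hat V+\alpha I\ge\alpha I$ proves the lemma. ∎

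Write $\|X\|_*=(E[|X|^21_{\Omega_n}])^{1/2}$ and $D(s,\varphi)=(\hat\Theta\varphi-\Theta\varphi)(s)$.

**Lemma 7.** *For all $\varphi\in\mathcal D$ and all $s,s'$,*

$$
\|D(s,\varphi)\|_*\le\frac{C|\varphi|_\nu}{\sqrt n},\qquad \|D(s,\varphi)-D(s',\varphi)\|_*\le\frac{C|s-s'|^{1/2}|\varphi|_\nu}{\sqrt n}.
$$

**Proof of Lemma 7.** Let $\theta_s=\theta(s,\cdot)$. Since $\hat VR=I-\alpha R$,

$$
D(s,\varphi)=-\alpha\langle\theta_s,R\varphi\rangle+\frac1n\sum_ie_i(s)\langle z_i,R\varphi\rangle. \tag{8}
$$

As $\alpha=1/n$, its second moment given $z_1,\dots,z_n$ is at most

$$
\frac1n\big\{\|\theta_s\|^2\alpha\|R\varphi\|^2+M\langle R\varphi,\hat VR\varphi\rangle\big\}\le\frac{\|\theta_s\|^2+M}{n}\langle\varphi,R\varphi\rangle.
$$

On $\Omega_n$, Assumption 2 gives

$$
\langle\varphi,R\varphi\rangle=\sup_{f\ne0}\frac{\langle f,\varphi\rangle^2}{\langle f,(\hat V+\alpha I)f\rangle}\le C|\varphi|_\nu^2.
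$$

This proves the first bound. For the second, apply the same calculation to $\theta_s-\theta_{s'}$ and $e(s)-e(s')$. We have $\|\theta_s-\theta_{s'}\|^2\le C|s-s'|$, because this function is bounded between $s$ and $s'$ and is $O(|s-s'|^{1/2})$ elsewhere. ∎

**Lemma 8.** *Let $A$ be invertible, $y=Ax$, $|x|\le L$ and $\hat x=[\hat A^{-1}\hat y]_L$. Then*

$$
|\hat x-x|\le2|A^{-1}(\hat y-y)|+4L\,|A^{-1}(\hat A-A)|.
$$

**Proof of Lemma 8.** Let $Q=A^{-1}(\hat A-A)$. If $|Q|>1/2$, use $|\hat x-x|\le2L$. Otherwise $\hat A$ is invertible and

$$
\hat A^{-1}\hat y-x=(I+Q)^{-1}\{A^{-1}(\hat y-y)-Qx\},\qquad |(I+Q)^{-1}|\le2.
$$

Projection on the ball does not increase the distance to $x$. ∎

**Lemma 9.** *Let $r\ge1$. For $v\le w_0$, $\varphi\in\mathcal D$ vanishing on $[0,v]$, and $s<1$,*

$$
\|\hat b_v(\varphi)-\langle b,\varphi\rangle\|_*\le\frac{Cv^{-\kappa}|\varphi|_\nu}{\sqrt n},\qquad \|\hat a(s)-a(s)\|_*\le\frac{C(1-s)^{1-r-\nu}}{\sqrt n}.
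$$

**Proof of Lemma 9.** The first row of $A_{w_0}$ is $a(0)^\top$, so $|a(0)|\ge1/|A_{w_0}^{-1}|\ge c$. Let $u=a(0)/|a(0)|^2$, and let $\mathbf 1$ be the vector of ones. Assumption 3 gives $|A_vu-\mathbf 1|\le C\sqrt v$. Hence

$$
|A_v^{-1}\mathbf 1|\le C(1+v^{3/2-r})\le Cv^{-\kappa}.
$$

For any $\psi\in\mathcal D$, split $D(S_v,\psi)$ into $D(0,\psi)\mathbf 1$ and a remainder. By Lemma 7, the remainder has $\|\cdot\|_*$ norm at most $C\sqrt{v/n}\,|\psi|_\nu$. Together with $|A_v^{-1}|\le Mv^{1-r}$, this yields

$$
\|A_v^{-1}D(S_v,\psi)\|_*\le Cv^{-\kappa}|\psi|_\nu/\sqrt n. \tag{9}
$$

The columns of $\hat A_v-A_v$ are $D(S_v,\varphi_{w_0,j})$, so (9) applies to them as well. The first claim now follows from (4), Lemma 8 and the inequality $\|\varphi\|_1\le|\varphi|_\nu$ on $\mathcal D$.

Since $|\varphi_{w,j}|_\nu\le Cw^{-\nu-1/2}$, the first claim with $v=w_0$ gives

$$
\|\hat B_w-B_w\|_*\le Cw^{-\nu-1/2}/\sqrt n.
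$$

In Step 3, $s-s'\le w_k$, so $|a(s)-a(s')|\le M\sqrt{w_k}$. By (5) and Lemmas 7 and 8, the error in the estimated increment has $\|\cdot\|_*$ norm at most

$$
Cw_k^{1-r}\,w_k^{1/2}\,w_k^{-\nu-1/2}/\sqrt n=Cw_k^{1-r-\nu}/\sqrt n.
$$

The error in Step 1 is at most $C/\sqrt n$. Because $r+\nu-1\ge1$, the sum of these bounds up to level $k$ is dominated by its last term. Finally, $1-s<2w_k$ at level $k$, which gives the second claim. ∎

We return to Proposition 2. For $(s,t)\in\Delta_\delta$, before truncation,

$$
\hat\pi(s,t)-(\Pi K_t)(s)=D(s,K_t)-a(s)^\top\{\hat b_v(K_t)-\langle b,K_t\rangle\}-\{\hat a(s)-a(s)\}^\top\hat b_v(K_t).
$$

Here $|\hat b_v(K_t)|\le M\|K\|_1$, $v\ge w_0t$ and $|K_t|_\nu^2\le Ch(t)^{-2\nu-1}$. Taylor's formula gives $|(\Pi K_t)(s)-\pi(s,t)|\le Ch(t)^q$. Also, $n^{-1}t^{-2\kappa}h(t)^{-2\nu-1}=h(t)^{2q}$. Lemmas 7 and 9 therefore give

$$
\|\hat\pi(s,t)-\pi(s,t)\|_*^2\le C\big\{h(t)^{2q}+n^{-1}(1-s)^{-2(r+\nu-1)}\big\}. \tag{10}
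$$

Truncation does not increase the error. After truncation, $\Omega_n^c$ contributes at most $4M^2e^{-cn}$. This proves (6).

We have $2(r+\nu-1)\le2\kappa+2\nu+1$ and $n^{-1}=\delta^{2q+2\kappa+2\nu+1}$. So the right side of (10) is at most $C\delta^{2q}$ on $\Delta_\delta$, and its second term integrates to at most $C\delta^{2q+1}$.

In Step 5, an $m$th difference annihilates polynomials of degree less than $m$. The extrapolation formula applied to $\pi$ itself thus has error $O(\delta^q)$. Hence the MSE is at most $C\delta^{2q}$ on $\Delta\setminus\Delta_\delta$, a set of area at most $3\delta$.

Put $\varrho=4q\kappa/p$. Since $\delta^{2q+1}=\delta\,h(\delta)^{2q}=n^{-2q/p}\delta^{1-\varrho}$, we obtain

$$
E\|\hat\Pi-\Pi\|_{HS}^2\le Cn^{-2q/p}\Big(\int_\delta^1t^{-\varrho}dt+\delta^{1-\varrho}\Big).
$$

The sign of $\varrho-1$ is that of $r-r^*$. The three cases give (1). ∎

**Proof of Proposition 3.** We use three standard facts.

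(a) The Cameron–Martin norm of $e$ is equivalent to the Sobolev norm of $H^1[0,1]$. Suppose two models have the same law of $(Z,e)$, and their kernels $\theta$ differ by $\zeta(s)\psi^{(\nu)}(t)$. Conditioning on $Z$, the Kullback–Leibler divergence between their samples is at most

$$
Cn\|\zeta\|_{H^1}^2E\langle\psi^{(\nu)},Z\rangle^2\le Cn\|\zeta\|_{H^1}^2\|\psi\|^2.
$$

This holds for $\psi\in\mathcal D$ by Assumption 5, and for $\psi\in H_0^\nu(0,1)$ by density.

(b) Suppose that this divergence is at most $1/2$, and that the two kernels $\pi$ are at $L^2$ distance $d$ on some set. By Pinsker's inequality, the total variation distance is at most $1/2$. The average of the two risks of any estimator on that set is then at least $d^2/8$.

(c) A function whose partial derivatives of each order $j\le m$ are bounded by $\epsilon h^{q-j}$, with $h\le1$, has $C^q$ norm at most $C\epsilon$. So does a sum of such functions with disjoint supports, even with different values of $h$. Indeed, at most two terms contribute to the difference between two points.

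Let $\chi$ be a smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Below, $\epsilon>0$ is a small constant, and $\pi,a,b$ refer to $P_0$.

*Known $a$, with $r\ge2$.* We use Assouad's method (see Tsybakov, 2009). Choose a unit vector $u$ such that $f=u^\top a$ satisfies $f^{(j)}(0)=0$ for $0\le j\le r-2$. Then $|f(s)|\le Cs^{r-1}$ and $|f'(s)|\le Cs^{r-2}$, so

$$
\|f\,\chi(\cdot/\tau)\|_{H^1}^2\le C\tau^{2r-3}=C\tau^{2\kappa},\qquad 0<\tau\le 1/6. \tag{11}
$$

Since $A_{w_0}$ is invertible, $f\not\equiv0$. Fix $\tau_0\le1/6$ with $\int_{3\tau_0}^1f^2>0$, and let $\mathcal T$ be the set of numbers $2^{-k}\tau_0$, $k\ge0$, that are at least $\delta$.

For $\tau\in\mathcal T$, we have $h(\tau)\le\delta\le\tau$. Place $\lfloor\tau/h(\tau)\rfloor$ disjoint open intervals of length $h(\tau)$ in $(\tau,2\tau)$. Denote all these intervals by $I_i=(x_i,x_i+h_i)$, with corresponding scales $\tau_i$, and put

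$$
g_i(t)=h_i^q\,\omega^{(\nu)}\big((t-x_i)/h_i\big).
$$

For a vector $\beta$ of zeros and ones, keep $a$ fixed and define

$$
b_\beta=b+\epsilon u\sum_i\beta_ig_i,\qquad \pi_\beta(s,t)=\pi(s,t)-\epsilon\sum_i\beta_if(s)\{1-\chi(s/\tau_i)\}g_i(t).
$$

The $i$th term of the last sum vanishes unless $s>2\tau_i>t$, so $\pi_\beta$ is causal. The matrices $B_w$ are unchanged because the $g_i$ are supported in $(0,1/3)$. By (c) and $h_i\le\tau_i$, all these models belong to $\mathcal N_n$ for small $\epsilon$.

Their reduced forms satisfy

$$
\theta_\beta(s,t)-\theta(s,t)=\epsilon\sum_i\beta_if(s)\chi(s/\tau_i)g_i(t).
$$

Thus the change in $\pi$ is cancelled by the change in confounding except at early dates, where $f$ is small. The function $g_i$ is the $\nu$th derivative of an element of $\mathcal D$ with squared norm $h_i^p\|\omega\|^2$. By (a) and (11), flipping $\beta_i$ gives a divergence of at most

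$$
C\epsilon^2n\tau_i^{2\kappa}h_i^p=C\epsilon^2\le1/2.
$$

The rectangles $[3\tau_0,1]\times I_i$ are disjoint. On the $i$th one, flipping $\beta_i$ changes $\pi_\beta$ by a squared distance of at least $ch_i^{2q+1}$. Apply (b) on each rectangle and average over $\beta$. The maximal risk is at least

$$
c\sum_ih_i^{2q+1}\ge c\sum_{\tau\in\mathcal T}\tau\,h(\tau)^{2q}=cn^{-2q/p}\sum_{\tau\in\mathcal T}\tau^{1-\varrho}.
$$

If $\varrho<1$, keep the term $\tau_0$. If $\varrho=1$, the number of terms is of order $\log n$. If $\varrho>1$, keep the smallest $\tau$, which lies in $[\delta,2\delta)$. In each case the bound is at least $c\rho_n$.

*The case $r\le1$.* Use the same $\pi_\beta$ with $f=1$ and $\mathcal T=\{1/6\}$, leaving $a$ and $b$ unchanged. The reduced form now changes by $\pi_\beta-\pi$. Its factor in $s$ has fixed $H^1$ norm, and $\kappa=0$, so the same calculation gives $cn^{-2q/p}$.

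*Known $b$, with $r>r^*$.* Choose a unit vector $u$ such that $k=u^\top b$ satisfies $k^{(j)}(1)=0$ for $0\le j\le r-2$. Since $B_{w_0}$ is invertible, $k\not\equiv0$. Let $k_\nu$ be the $\nu$-fold primitive of $k$ whose derivatives of order less than $\nu$ vanish at $1$. Set

$$
\psi(t)=\chi\big((1-t)/\delta\big)k_\nu(t),\qquad \zeta(s)=\epsilon\delta^q\,\omega\big((1-s)/\delta\big).
$$

Then $\psi\in H_0^\nu(0,1)$ and $|\psi^{(j)}|\le C\delta^{r-1+\nu-j}$ for $j\le\nu+m$. Compare $P_0$ with the model that has the same $b$ and

$$
a_1=a+u\zeta,\qquad \pi_1(s,t)=\pi(s,t)-\zeta(s)\{k(t)-\psi^{(\nu)}(t)\}.
$$

The change in $\pi$ vanishes unless $s>1-\delta$ and $t<1-2\delta$, so it is causal. The matrices $A_w$ are unchanged. By (c) and $q\ge1/2$, the new model lies in $\mathcal N_n$ for small $\epsilon$.

The reduced form changes by $\zeta(s)\psi^{(\nu)}(t)$. By (a), the divergence is at most

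$$
C\epsilon^2n\,\delta^{2q-1}\delta^{2r+2\nu-1}=C\epsilon^2\le1/2.
$$

For large $n$, the squared distance between the kernels is at least $\|\zeta\|^2\int_0^{1-3\delta}k^2\ge c\delta^{2q+1}=c\rho_n$. Fact (b) completes the proof. ∎

**Proof of Proposition 4.** By (4) and (5), replacing $\hat\Theta$ by $\Theta$ in $\hat T$ gives $(\Pi\varphi)(s)$. Each of the finitely many entries in $\hat T$ has error $O_p(n^{-1/2})$ by Lemmas 6 and 7, and $G$ is invertible. A Taylor expansion and (8) give

$$
\begin{aligned}
\hat T-(\Pi\varphi)(s)&=D(s,\varphi^\circ)-\ell^\top D(S_v,\varphi^\circ)+O_p(1/n)\\
&=-\alpha\langle\theta^\circ,\hat g\rangle+\frac1n\sum_ie_i^\circ\langle z_i,\hat g\rangle+O_p(1/n),
\end{aligned} \tag{12}
$$

where $\hat g=R\varphi^\circ$ and $\theta^\circ=\theta_s-\sum_j\ell_j\theta_{s_{v,j}}$.

Let $\xi_i$ be the value of $\xi$ for observation $i$. We claim that

$$
W_n^2:=\frac1n\sum_i(\langle z_i,\hat g\rangle-\xi_i)^2+\alpha\|\hat g\|^2\xrightarrow{p}0. \tag{13}
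$$

Fix $\epsilon>0$ and $g\in L^2$ with $E(\xi-\langle g,Z\rangle)^2\le\epsilon^2$. We have $\hat g-g=R(\varphi^\circ-\hat Vg-\alpha g)$. The triangle inequality and the law of large numbers give

$$
W_n\le\|R^{1/2}(\varphi^\circ-Vg)\|+\|R^{1/2}(V-\hat V)g\|+\sqrt\alpha\|g\|+\epsilon+o_p(1).
$$

On $\Omega_n$, $R\le C(V+\alpha I)^{-1}$. The first term is then at most $C\epsilon$, because for every $f$,

$$
\langle f,\varphi^\circ-Vg\rangle=E[\langle f,Z\rangle(\xi-\langle g,Z\rangle)]\le\epsilon\langle f,Vf\rangle^{1/2}.
$$

For the second term, let $\lambda_j$ be the eigenvalues of $V$ and put $\epsilon_n=\sum_j\lambda_j/(n\lambda_j+1)$. By dominated convergence, $\epsilon_n\to0$. Expanding in the eigenbasis and using the fourth moment bound gives

$$
E\|(V+\alpha I)^{-1/2}(V-\hat V)g\|^2\le M\langle g,Vg\rangle\,\epsilon_n\to0.
$$

Since $\epsilon$ is arbitrary, (13) follows.

Now multiply (12) by $\sqrt n$. The first term is bounded by $\|\theta^\circ\|W_n$. In the second, replacing $\langle z_i,\hat g\rangle$ by $\xi_i$ produces an error with conditional mean zero and conditional variance at most $CW_n^2$. Hence

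$$
\sqrt n\,(\hat T-(\Pi\varphi)(s))=\frac1{\sqrt n}\sum_ie_i^\circ\xi_i+o_p(1).
$$

The summands are i.i.d. and centered, with finite variance, so the central limit theorem applies.

If the conditional covariance of $e$ is nonrandom, the variance equals $E[(e^\circ)^2]\,E[\xi^2]$. For each fixed date $x$, the calculation in Lemma 7 gives

$$
E\Big[\frac1n\sum_i\big((\hat\Theta-\Theta)z_i\big)(x)^2\,\Big|\,z_1,\dots,z_n\Big]\le\frac Cn\,\mathrm{tr}(\hat VR).
$$

On $\Omega_n$, the right side is at most $Cn^{-1}\mathrm{tr}\{\hat V(V+\alpha I)^{-1}\}$, whose expectation is $C\epsilon_n\to0$. The residuals at $s$ and $S_v$ are therefore consistent in empirical mean square.

The proof of (13) applies to any fixed element of $\mathcal D$, in particular to $\varphi$ and each $\varphi_{w,j}$. The estimates of $\ell$ and $\mu$ are consistent and enter through finite linear combinations. So the two factors of the variance estimator converge to $E[(e^\circ)^2]$ and $E[\xi^2]$. ∎

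**Proof of Proposition 5.** By causality, the population matrix $G_k$ depends only on $a^\top b$, so it has rank at most $r$. It is singular for $k>r$. If $r\ge1$, then $G_r=A_{w_0}$ has smallest singular value at least $w_0^{r-1}/M$.

For large $n$, the event $\hat r\ne r$ thus implies $|\hat G_k-G_k|\ge1/\log n$ for some $k\le\bar r$. By Lemmas 6 and 7 and Markov's inequality, this has probability at most $C(\log n)^2/n$.

Since $|\hat\pi-\pi|\le2M$, using $\hat r$ adds at most $C(\log n)^2/n=o(n^{-2q/p})$ to each risk. ∎
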